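# Natural Gradient Ascent on Linear Softmax Policies in Finite MDPs: Convergence and an Exact Criterion for Generic Local Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural policy gradient is often said to converge to a local maximum. With linear softmax policies, the Fisher information matrix degenerates as the policy becomes deterministic, and the usual proofs do not apply. We settle the claim for finite discounted Markov decision processes whose start distribution has full support. First, with exact gradients and non-summable step sizes below an explicit constant, the policies converge for all features and rewards. Second, the limit is a local maximum over the closure of the policy class, for almost every reward and initial parameter, if and only if the features satisfy a finite geometric condition. This condition fails for almost every feature map whose dimension is at least two and below the tabular dimension. Third, an incremental natural actor-critic with fresh on-policy samples and suitable polynomial step sizes converges almost surely to a stationary policy, without projection, damping, or a lower bound on the Fisher matrix.

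## 1. Introduction

Natural gradient ascent (Amari, 1998) underlies many policy search algorithms (Kakade, 2002; Peters & Schaal, 2008). Thomas (2014) extended it to positive semidefinite metrics, under the name GeNGA, and disproved the claim that it always converges to a local maximum. His examples use specially constructed metrics or parameterizations. They leave open the standard case, in which the metric is the Fisher matrix and the policy is a softmax over linear features. His convergence theorems do not cover this case even for two actions (Section 7.1).

Later work answers the question for tabular policies, where the values converge geometrically and the policies converge (Khodadadian et al., 2021; Li & Wei, 2026). With linear features, the main guarantees bound suboptimality up to an error floor, under assumptions on approximation error and conditioning (Liu et al., 2020; Agarwal et al., 2021; Alfano & Rebeschini, 2022; Yuan et al., 2023). Such bounds do not say whether the policies have a limit, and some versions already hold at initialization (Naskar et al., 2026). Mei et al. (2023) characterize global convergence in bandits for a variant that replaces the on-policy Fisher matrix by a fixed matrix. Malagò & Pistone (2015) study the natural gradient flow on finite exponential families. To our knowledge, the literature contains neither a convergence theorem for arbitrary features and rewards nor a criterion for local optimality of the limit.

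Our first contribution is such a convergence theorem, for finite discounted Markov decision processes (MDPs) with a fully supported start distribution. For small non-summable step sizes, exact GeNGA improves monotonically and its policies converge. For almost every reward, the value converges exponentially in the sum of the step sizes.

Our second and main contribution identifies exactly the features for which the limit is a local maximum for almost every reward and initial parameter. For all other features there are open sets of rewards and initial parameters on which no step size schedule leads to a local maximum. Almost every feature map of dimension at least two and below the tabular dimension is of the latter kind.

Our third contribution concerns the natural actor-critic. Thomas (2014) observed that the proofs of Bhatnagar et al. (2009) need a positive definite Fisher matrix. Those proofs also project the policy parameters onto a compact set. We remove both requirements when each update uses a fresh on-policy sample.

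Section 2 gives an example of premature convergence. Section 3 bounds the natural gradient, Section 4 proves convergence, and Section 5 proves the criterion for local optimality. Section 6 treats the natural actor-critic, Section 7 gives examples, and Section 8 concludes.

## 2. Premature Convergence of Natural Policy Gradient

Consider an MDP with finitely many states $s$, finite action sets $\mathcal A_s$, discount $\gamma\in[0,1)$, start distribution $\mu$, and rewards $r(s,a)\in[0,1]$. The next two assumptions hold throughout.

**Assumption 1.** $\mu(s)>0$ for every $s$. •

**Assumption 2.** $\pi_\theta(a|s)\propto\exp(\theta^\intercal\phi(s,a))$ for some features $\phi(s,a)\in\mathbb R^n$. •

Let $T$ be independent of the trajectory, with $\Pr(T=j)=(1-\gamma)\gamma^j$ for $j\ge0$. For a policy $\pi$, put
$$J(\pi):=\mathbb E\,r(s_T,a_T),\qquad d_\pi(s):=\Pr(s_T=s)\ge(1-\gamma)\mu(s).$$
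Let $Q_\pi\in[0,1/(1-\gamma)]$ be the discounted action-value function and $A_\pi$ the advantage. All four are smooth rational functions of $\pi$. We write $\theta$ in place of $\pi_\theta$ where convenient. The letters $c$ and $C$ denote positive constants that may change between lines.

Let $\psi_\theta(s,a):=\phi(s,a)-\sum_{a'}\pi_\theta(a'|s)\phi(s,a')$. The Fisher matrix is $G(\theta):=\sum_{s,a}d_\theta\pi_\theta\psi_\theta\psi_\theta^\intercal$, and $\|z\|_G^2:=z^\intercal Gz$. We use two standard identities (Kakade & Langford, 2002; Sutton et al., 2000):
$$J(\pi')-J(\pi)=\sum_{s,a}d_{\pi'}(s)\pi'(a|s)A_\pi(s,a),\tag{1}$$
$$\nabla J(\theta)=D(\pi_\theta),\qquad D(\pi):=\sum_{s,a}d_\pi(s)\pi(a|s)A_\pi(s,a)\phi(s,a).\tag{2}$$

GeNGA moves in the direction $G^+\nabla J+(I-G^+G)v$, where $v$ is arbitrary. For every $\theta$, the range of $G(\theta)$ is the span $L$ of the differences $\phi(s,a)-\phi(s,a')$. The policy depends only on the projection of $\theta$ onto $L$, so $v$ never affects it. After projecting the features, we may therefore assume that $L=\mathbb R^n$ with $n\ge1$. The update is then
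$$\theta_{i+1}=\theta_i+\alpha_iw(\theta_i),\qquad w:=G^{-1}\nabla J.$$
We write $g:=\|w\|_G^2=\nabla J^\intercal w$. The eigenvalues of $G$ are still not bounded away from zero.

The parameters may tend to infinity, so we define local optimality for policies. Let $\Pi$ be the closure of $\{\pi_\theta\}$. A policy $\pi\in\Pi$ is a *local maximum* if $J(\pi')\le J(\pi)$ for all $\pi'\in\Pi$ near $\pi$. It is *stationary* if $D(\pi)=0$. Stationarity is weak, since every deterministic policy in $\Pi$ is stationary.

**Theorem 1.** *There is a one-state MDP with two features on which GeNGA, started from the uniform policy with any positive step sizes satisfying $\sum_i\alpha_i=\infty$, converges to a policy that is not a local maximum.*

*Proof.* Take $\gamma=0$, actions $a\in\{0,\frac1m,\dots,1\}$, features $\phi(a)=(a,a^2)$, and rewards $r(a)=(1-a)/2+\mathbf 1\{a=1\}$. Up to an additive constant, $w^\intercal\phi(a)$ is the $\pi_\theta$-weighted least squares quadratic fit to $r$. This fit is $(1-a)/2+f(a)$, where $f$ is the fit to the indicator.

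Orthogonality of the residual gives $\sum_a\pi_\theta(a)f(a)^2=\pi_\theta(1)f(1)$. If action 1 has the smallest probability, then $\sum_af(a)^2\le f(1)$. Let $\|f\|:=\max_{[0,1]}(|f|+|f'|)$. By convergence of Riemann sums and equivalence of norms on quadratics, $\sum_af(a)^2\ge cm\|f\|^2$ for large $m$, with $c$ independent of $m$. Thus $\|f\|\le1/4$ for large $m$, and the fit to $r$ has slope at most $-1/4$ on $[0,1]$.

By induction, $\theta_i^\intercal\phi(a)$ has slope at most $-\frac14\sum_{j<i}\alpha_j$. So the policies converge to action 0, whose value is $1/2$.

Now take the logits $-Ma(1-a)+a\log\frac{t}{1-t}$ and let $M\to\infty$. This shows that, for every $t\in(0,1)$, $\Pi$ contains the policy that plays 1 with probability $t$ and 0 otherwise. Its value is $(1+t)/2$. □

## 3. The Natural Gradient of a Linear Softmax Policy

An *edge* $e$ is a pair of distinct actions $a,a'$ at one state $s$, with a fixed orientation. Put
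$$\delta_e:=\phi(s,a)-\phi(s,a'),\quad q_e:=Q_\theta(s,a)-Q_\theta(s,a'),\quad\omega_e:=d_\theta(s)\pi_\theta(a|s)\pi_\theta(a'|s).$$
Writing covariances as sums over pairs gives
$$G=\sum_e\omega_e\delta_e\delta_e^\intercal,\qquad\nabla J=\sum_e\omega_eq_e\delta_e.\tag{3}$$
Let $B$ range over sets of $n$ edges whose vectors $\delta_e$ are linearly independent, and let $\Phi_B$ have these vectors as rows. Define
$$|z|_*:=\max_e|\delta_e^\intercal z|,\qquad\kappa:=\max_{B,e}\|\delta_e^\intercal\Phi_B^{-1}\|_1\ge1,$$
where $\|\cdot\|_1$ is the sum of absolute entries. The constant $\kappa$ depends only on the features.

Weighted least squares solutions are bounded independently of the weights (Dikin, 1974; Stewart, 1989; Ben-Tal & Teboulle, 1990). The next lemma applies this classical fact to (3).

**Lemma 1.** *The map $w$ is Lipschitz on $\mathbb R^n$, and $|w(\theta)|_*\le\kappa/(1-\gamma)$.*

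*Proof.* For any vector $q$ indexed by edges, Cramer's rule and the Cauchy–Binet formula give
$$G^{-1}\sum_e\omega_eq_e\delta_e=\sum_B\nu_B\Phi_B^{-1}q_B,\qquad\nu_B:=\frac{(\det\Phi_B)^2\prod_{e\in B}\omega_e}{\det G},\tag{4}$$
with $\sum_B\nu_B=1$. The bound follows from $|q_e|\le1/(1-\gamma)$. The functions $q_e$ and $\log\omega_e$ have bounded gradients in $\theta$. Hence so do the $\nu_B$, and so does $w$. □

The next lemma replaces the Riemann-Lipschitz assumption of Thomas (2014). Its differential inequality is of the self-concordant type used by Bach (2010). Sherman et al. (2025) use a related local smoothness property in policy space.

**Lemma 2.** *Let $\theta,z\in\mathbb R^n$ and $G=G(\theta)$.*

*(a) $|z^\intercal\nabla^2J(\theta)z|\le\|z\|_G^2/(1-\gamma)$.*

*(b) If $0<\alpha\le(1-\gamma)/2$ and $\alpha|z|_*\le\sqrt{1-\gamma}/2$, then*
$$J(\theta+\alpha z)\ge J(\theta)+\frac\alpha2\Big(g(\theta)-\|z-w(\theta)\|_G^2\Big),\qquad|\pi_{\theta+\alpha z}-\pi_\theta|\le C\alpha\|z\|_G.$$

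*Proof.* Run $\pi_{\theta+tz}$ and let $X_j:=z^\intercal\psi_{\theta+tz}(s_j,a_j)$. These are martingale differences with $|X_j|\le|z|_*$ and $\partial_tX_j=-\mathbb E[X_j^2|s_j]$. The $t$-derivative of the log-probability of the trajectory up to time $T$ is $M:=\sum_{j\le T}X_j$. Put $h(t):=\|z\|^2_{G(\theta+tz)}=\mathbb EX_T^2$. Then
$$\mathbb EM^2=\mathbb E[-\partial_tM]=\sum_j\gamma^j\,\mathbb EX_j^2=\frac{h}{1-\gamma}.$$
Since $T$ has geometric tails, we may differentiate under the expectation:
$$\partial_t^2J=\mathbb E\big[r(s_T,a_T)(M^2+\partial_tM)\big].$$
The two terms have opposite signs and $r\in[0,1]$, which proves (a).

Since $\partial_tX_T$ depends only on $s_T$, we have $\mathbb E[X_T\partial_tX_T]=0$. Therefore
$$|h'|=|\mathbb E[MX_T^2]|\le|z|_*\sqrt{\mathbb EM^2}\sqrt h=\frac{|z|_*h}{\sqrt{1-\gamma}}.$$
So $h(t)\le2h(0)$ on $[0,\alpha]$. By (a) and Taylor's theorem, $J$ increases by at least $\alpha z^\intercal Gw-\frac\alpha2\|z\|_G^2$, which is the first claim of (b). The second follows from $\sum_{s,a}d(s)|\partial_t\pi(a|s)|\le\sqrt h$ and the lower bound on $d$. □

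## 4. Convergence

We first need a gradient inequality in the Fisher metric that holds on all of $\mathbb R^n$. The argument adapts that of Kurdyka (1998).

It uses the o-minimality of the real field with exponentiation (Wilkie, 1996), through two standard consequences (van den Dries, 1998). A definable family of nonempty sets has a definable selection. A definable real function on $(0,t_0)$ is $C^1$, monotone, and of constant sign after $t_0$ is decreased. The functions $\pi_\theta$, $J$, and $g$ are definable because they are rational in exponentials of linear forms.

**Lemma 3.** *For every $J_*\in\mathbb R$ and $p\in(0,1)$, there are $t_0>0$ and a nondecreasing function $\chi$ on $[0,t_0]$ such that $0\le\chi(t)\le t^p$, $\int_0^{t_0}dt/\chi(t)<\infty$, and*
$$\sqrt{g(\theta)}\ge\chi(|J(\theta)-J_*|)\quad\text{whenever }|J(\theta)-J_*|\le t_0.$$

*Proof.* Consider values below $J_*$. The range of $J$ is an interval, so we may assume that it contains $J_*-t$ for all small $t>0$. Otherwise this side imposes no condition.

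Let $\chi_0(t):=\inf\{\sqrt{g(\theta)}:J(\theta)=J_*-t\}$. Select a definable curve $\theta(t)$ with $J(\theta(t))=J_*-t$ and $\sqrt{g(\theta(t))}\le\max(2\chi_0(t),t)$. For small $t$,
$$\|\theta'(t)\|_G\le2\sum_{s,a}\Big|\frac{d}{dt}\sqrt{\pi_{\theta(t)}(a|s)}\Big|.$$
Each square root is bounded and monotone near zero, so the right side is integrable. Also,
$$1=|\nabla J^\intercal\theta'|\le\max(2\chi_0(t),t)\,\|\theta'\|_G.$$
Hence $1/\max(2\chi_0(t),t)$ is integrable at zero. Since $2\chi_0(t)-t$ has constant sign and $1/t$ is not integrable, that sign is positive and $1/\chi_0$ is integrable.

If $\chi_0$ is decreasing, replace it by a positive constant below it. Treat values above $J_*$ in the same way, and let $\chi$ be the minimum of the two functions and $t^p$. □

Inequalities of this kind yield convergence of iterates (Absil et al., 2005; Tadić, 2015). We allow errors, for use in Section 6.

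**Lemma 4.** *Let $\theta_{i+1}=\theta_i+\alpha_iz_i$, where $\sum_i\alpha_i=\infty$ and the hypotheses of Lemma 2(b) hold for large $i$. Put $\varepsilon_i:=\|z_i-w(\theta_i)\|_{G(\theta_i)}$ and $\tau_i:=\sum_{j\ge i}\alpha_j\varepsilon_j^2$. If $\sum_i\alpha_i\tau_i^p<\infty$ for some $p\in(0,1)$, then $\pi_{\theta_i}$ converges to a stationary policy and $g(\theta_i)\to0$.*

*Proof.* Let $\ell_i:=\sqrt{g(\theta_i)}+\varepsilon_i$. For large $i$, Lemma 2 shows that $J(\theta_i)-\tau_i$ increases by at least $\frac{\alpha_i}2(g(\theta_i)+\varepsilon_i^2)\ge\alpha_i\ell_i^2/4$ at step $i$. Let $J_*$ be its limit. Then $\Delta_i:=J_*-J(\theta_i)+\tau_i$ decreases to zero.

If $i$ is large and $\ell_i>\tau_i^p$, then $\Delta_i>0$. Since $\Delta_i/2\le\max(|J(\theta_i)-J_*|,\tau_i)$, Lemma 3 gives $\chi(\Delta_i/2)\le\ell_i$. Therefore
$$\alpha_i\ell_i\le\frac{4(\Delta_i-\Delta_{i+1})}{\chi(\Delta_i/2)}\le4\int_{\Delta_{i+1}}^{\Delta_i}\frac{dt}{\chi(t/2)}.$$
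For the other large $i$, $\alpha_i\ell_i\le\alpha_i\tau_i^p$. So $\sum_i\alpha_i\ell_i<\infty$. Since $\|z_i\|_G\le\ell_i$, Lemma 2 shows that the policies converge to some $\pi_*$.

We also obtain $\liminf g(\theta_i)=0$. Since $|\nabla J|^2\le Cg$ and $\nabla J(\theta_i)\to D(\pi_*)$, the limit is stationary. Finally, $g=\nabla J^\intercal w\to0$ by Lemma 1. □

**Assumption 3.** The step sizes form a fixed sequence with $0<\alpha_i\le(1-\gamma)^{3/2}/(2\kappa)$ and $\sum_i\alpha_i=\infty$. •

**Theorem 2.** *Under Assumptions 1–3, for every reward and every $\theta_1$, GeNGA satisfies $J(\theta_{i+1})\ge J(\theta_i)+\alpha_ig(\theta_i)/2$. Its policies converge to a stationary policy $\pi_*$, and $g(\theta_i)\to0$.*

*Proof.* By Lemma 1, Lemmas 2 and 4 apply with $z_i=w(\theta_i)$ and $\varepsilon_i=0$. □

To study the limit, we describe the boundary of $\Pi$. A *face* is a family $F=(F_s)$ with $F_s=\arg\max_a\zeta^\intercal\phi(s,a)$ for one $\zeta\in\mathbb R^n$. A pair $(s,a)$ is *off* $F$ if $a\notin F_s$. We use the following notation.

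- $L_F$ is the span of the feature differences within the sets $F_s$. We call $F$ a *vertex* if $L_F=\{0\}$.
- $u(s,a)=u_F(s,a)$ is the projection of $\phi(s,a)-\phi(s,a')$ onto $L_F^\perp$, for any $a'\in F_s$. It is nonzero exactly when $(s,a)$ is off $F$. The set $U_F$ of these nonzero vectors spans $L_F^\perp$.
- For $y\in L_F$, $\pi_y^F$ is the policy proportional to $\exp(y^\intercal\phi(s,a))$ on $F_s$ and zero elsewhere. Its value, advantage, and Fisher matrix on $L_F$ are $J_F(y)$, $A_y^F$, and $G_F(y)$. The last is positive definite.

The closure of a finite exponential family is the union of its restrictions to the faces of its convex support (Barndorff-Nielsen, 1978). Apply this to the product of the distributions $\pi_\theta(\cdot|s)$, whose convex support is the polytope $\sum_s\operatorname{conv}\phi(s,\cdot)$. It follows that $\Pi$ consists exactly of the policies $\pi_y^F$. Applying (2) to the MDP restricted to $F$ gives $\nabla J_F(y)=D(\pi_y^F)$.

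Write $\theta=y+\eta$ with $y\in L_F$ and $\eta\in L_F^\perp$. Then
$$\pi_\theta(a|s)\propto\exp\big(y^\intercal\phi(s,a)+\eta^\intercal u(s,a)\big).\tag{5}$$
So $\pi_\theta\to\pi^F_{y_*}$ if and only if $y\to y_*$ and $\eta^\intercal u\to-\infty$ for all $u\in U_F$. In that case,
$$d_\theta(s)\pi_\theta(a|s)=(1+o(1))\,k_{y_*}(s,a)\exp(\eta^\intercal u(s,a)),\qquad k_y(s,a):=\frac{d_{\pi_y^F}(s)\exp(y^\intercal\phi(s,a))}{\sum_{a'\in F_s}\exp(y^\intercal\phi(s,a'))}.\tag{6}$$

For a nonempty set $\Gamma$ of pairs off $F$, let $W_\Gamma$ be the span of the differences between their vectors $u(s,a)$. Call $\Gamma$ *admissible* if none of these vectors lies in $W_\Gamma$. For $\eta\in W_\Gamma$, define
$$R_\Gamma(y,\eta):=\sum_{(s,a)\in\Gamma}k_y(s,a)\exp(\eta^\intercal u(s,a))\,A_y^F(s,a)\,u(s,a).$$
A reward is *generic* if, for every face $F$ and every zero $y$ of $\nabla J_F$, the Hessian $\nabla^2J_F(y)$ is nonsingular and $R_\Gamma(y,\eta)\ne0$ for all admissible $\Gamma$ and $\eta\in W_\Gamma$.

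**Lemma 5.** *Lebesgue almost every reward is generic.*

*Proof.* Allow all real rewards. For fixed $(y,\eta)$, the map $r\mapsto(\nabla J_F,R_\Gamma)$ is linear. It is onto $L_F\times\operatorname{span}u(\Gamma)$. Indeed, take $r=x^\intercal(\phi-\mathbb E_{\pi_y^F}[\phi|s])$ on $F$, with $x\in L_F$, and take $r$ arbitrary off $F$. Then $A_y^F=r$, so $\nabla J_F=G_Fx$, and the values off $F$ make $R_\Gamma$ arbitrary.

The parametric transversality theorem says that a regular value of a smooth family of maps is a regular value of almost every member (Guillemin & Pollack, 1974). So, for almost every $r$, zero is a regular value of both $y\mapsto\nabla J_F$ and $(y,\eta)\mapsto(\nabla J_F,R_\Gamma)$. The first statement gives nonsingularity. The second map has a domain of smaller dimension than its target, so it has no zeros. There are finitely many $F$ and $\Gamma$. □

**Theorem 3.** *Under Assumptions 1–3, if the reward is generic, then every run satisfies*
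$$J(\pi_*)-J(\theta_i)\le C\exp\Big(-c\sum_{j<i}\alpha_j\Big),$$
*with constants that may depend on the run.*

*Proof.* Write $\pi_*=\pi_{y_*}^F$. By Theorem 2, it suffices to prove $J(\pi_*)-J(\theta)\le Cg(\theta)$ at all late iterates. Let $m$ be the sum of $d_\theta\pi_\theta$ over the pairs off $F$. We first show that $g\ge cm$, which is trivial if there are no such pairs.

By (2), the projection of $\nabla J$ onto $L_F^\perp$ is $z=\sum_{\text{off }F}d_\theta\pi_\theta A_\theta u$. Suppose that $z/m\to0$ along a subsequence. Pass to a further subsequence on which the weights $d_\theta\pi_\theta/m$ off $F$ converge, and let $\Gamma$ be the support of their limit.

By (6), the projection of $\eta$ onto $W_\Gamma$ converges to some $\eta_*$. Since $\eta^\intercal u\to-\infty$ for each $u\in U_F$, the set $\Gamma$ is admissible. The limit of $z/m$ is a positive multiple of $R_\Gamma(y_*,\eta_*)\ne0$, a contradiction.

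Thus $|z|\ge cm$. Also, $\|z\|_G^2\le\sum d_\theta\pi_\theta(z^\intercal u)^2\le Cm|z|^2$ and $|z|^2=z^\intercal\nabla J\le\sqrt g\,\|z\|_G$. These inequalities give $g\ge cm$.

Since $|\pi_\theta-\pi_y^F|\le Cm$ and the Hessian is nonsingular,
$$|y-y_*|\le C|\nabla J_F(y)|\le C(|\nabla J(\theta)|+m)\le C\sqrt g.$$
Therefore $J(\pi_*)-J(\theta)\le C(|y-y_*|^2+m)\le Cg$. □

## 5. Convergence to Local Maxima

The following condition involves only the features.

**Assumption 4 (Regular Features).** For every vertex $V$, the set $U_V$ contains a basis $b_1,\dots,b_n$ of $\mathbb R^n$ in which every coordinate of every element of $U_V$ belongs to $\{0\}\cup[1,\infty)$. •

In the variables $x_j=\exp(\theta^\intercal b_j)$, the odds of each action against the vertex action are a monomial. Assumption 4 says that these monomials are continuously differentiable up to the boundary of the positive orthant.

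**Lemma 6.** *Under Assumption 4, for every face $F$, the set $U_F$ contains a unique basis of $L_F^\perp$ with the same coordinate property. If $V\subseteq F$ is a vertex, then part of the basis at $V$ spans $L_F$, and the rest projects onto the basis at $F$.*

*Proof.* Let $\zeta$ define $F$. A small generic perturbation of $\zeta$ defines a vertex contained in $F$. For any such vertex $V$, we have $\zeta^\intercal u_V(s,a)\le0$, with equality exactly when $a\in F_s$. Coordinates are nonnegative, so equality holds exactly when $u_V(s,a)$ involves only those $b_j$ with $\zeta^\intercal b_j=0$. These $b_j$ therefore span $L_F$.

Projecting the others onto $L_F^\perp$ gives the required basis. It is unique because its members are the shortest elements of $U_F$ on the extreme rays of the cone generated by $U_F$. □

**Theorem 4.** *Under Assumptions 1–4, if the reward is generic, then for Lebesgue almost every $\theta_1$ the policies of GeNGA converge to a local maximum.*

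*Proof.* By Theorem 2, each run converges to some $\pi_*=\pi^F_{y_*}$ with $\nabla J_F(y_*)=0$. Such points are isolated in their faces, so there are countably many. Fix one that is the limit of some run. We show that it is a local maximum or attracts only a null set.

Let $b_1,\dots,b_l$ be the basis at $F$. Write $u(s,a)=\sum_j\lambda_j(s,a)b_j$ and $x_j:=\exp(\eta^\intercal b_j)$. By (5), $\pi_\theta(a|s)\propto\exp(y^\intercal\phi(s,a))\,x^{\lambda(s,a)}$.

*Step 1: the natural gradient extends to $\pi_*$.* Call a function *tame* if, near $(y,x)=(y_*,0)$, it is a smooth function of $y$ and finitely many nonconstant monomials in $x$ with nonnegative exponents. As $\pi_\theta\to\pi_*$, a tame function and its $y$-derivative converge to their values at $(y_*,0)$. Its $\eta$-derivative tends to zero, because differentiating a monomial in $\eta$ only multiplies it by a constant.

By (3), $w$ solves $\sum_e\omega_e\delta_e(\delta_e^\intercal w-q_e)=0$. Split this equation into its $L_F$ component and its coefficients on the $b_j$, and divide the $j$th coefficient by $x_j$.

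The weight of an edge is $x^{\lambda(s,a)+\lambda(s,a')}$ times a tame function. The edge enters the $j$th equation only if $\lambda_j(s,a)\ne\lambda_j(s,a')$. By Lemma 6, this implies $\lambda_j(s,a)+\lambda_j(s,a')\ge1$. So the divided system has tame coefficients.

Let $w_F$ be the projection of $w$ onto $L_F$, and let $\Gamma_j:=\{(s,a):u(s,a)=b_j\}$. At $x=0$, the $L_F$ equation retains only the edges within $F$. The $j$th equation retains only the edges joining $\Gamma_j$ to $F$. The system becomes
$$G_F(y)w_F=\nabla J_F(y),\qquad\sum_{(s,a)\in\Gamma_j}k_y(s,a)\big(b_j^\intercal w-A_y^F(s,a)\big)=(\text{a linear function of }w_F).$$
It is block triangular with invertible diagonal blocks, so $w$ is tame.

Consequently, as $\pi_\theta\to\pi_*$, the number $b_j^\intercal w$ converges to a positive multiple of
$$\rho_j:=\sum_{(s,a)\in\Gamma_j}k_{y_*}(s,a)A^F_{y_*}(s,a).$$
The Jacobian of $w$ converges to a matrix of the form
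$$H_*=\begin{bmatrix}H&0\\ *&0\end{bmatrix}\text{ on }L_F\oplus L_F^\perp,\qquad H:=G_F(y_*)^{-1}\nabla^2J_F(y_*).$$

*Step 2: leaving the face decreases $J$.* The set $\Gamma_j$ is admissible and $R_{\Gamma_j}(y_*,0)=\rho_jb_j$, so $\rho_j\ne0$. Along a run converging to $\pi_*$ we have $\theta_i^\intercal b_j\to-\infty$, which forces $\rho_j<0$.

Apply (1) to $\pi_\theta$ and $\pi_y^F$. The terms on $F$ cancel, because the two policies are proportional there. Off $F$, every monomial $x^{\lambda(s,a)}$ other than the $x_j$ has total degree greater than one. Thus (6) gives
$$J(\theta)=J_F(y)+\sum_j\rho_jx_j+o\Big(\sum_jx_j\Big).$$
If $\nabla^2J_F(y_*)$ is negative definite, or $L_F=\{0\}$, then $J(\theta)\le J(\pi_*)$ whenever $\pi_\theta$ is near $\pi_*$. By continuity, $\pi_*$ is then a local maximum.

*Step 3: the remaining points attract null sets.* This is a saddle-avoidance argument in the spirit of Lee et al. (2016), carried out on an unbounded neighborhood.

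In the remaining case $H$ has a positive eigenvalue. It is nonsingular and self-adjoint for $G_F(y_*)$, so $H_*$ is diagonalizable over the reals. By Lemma 2(a) for the restricted MDP, the eigenvalues have magnitude at most $1/(1-\gamma)$. Let $\sigma$ be the smallest positive one.

Use eigenbasis coordinates $(\xi,\xi')$, with $\xi$ for the positive eigenvalues, and use the norm $\max(|\xi|,|\xi'|)$. Choose $\epsilon$ so that the Jacobian of $w$ is within $\sigma/2$ of $H_*$ on the convex set
$$\mathcal N:=\{\theta:|y-y_*|<\epsilon,\ \eta^\intercal b_j<\log\epsilon\text{ for all }j\}.$$
The coordinate $\xi$ vanishes on $L_F^\perp$, so it is bounded on $\mathcal N$.

Suppose two distinct points of $\mathcal N$ have difference $(\xi,\xi')$ with $|\xi|\ge|\xi'|$. Since $\alpha_i\le(1-\gamma)/2$, their difference after step $i$ satisfies
$$|\xi_{\rm new}|\ge(1+\alpha_i\sigma/2)|\xi|\ge|\xi'_{\rm new}|.$$
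As $\sum_i\alpha_i=\infty$, they cannot both stay in $\mathcal N$ forever. So the points whose runs stay in $\mathcal N$ from time $i$ onward form a Lipschitz graph over a subset of the $\xi'$-space. This is a null set.

Finally, each map $\theta\mapsto\theta+\alpha_iw(\theta)$ is real analytic. It is onto by Brouwer's theorem, since $w$ is bounded. By Sard's theorem its Jacobian determinant is not identically zero, so the determinant vanishes only on a null set. Preimages of null sets are therefore null. Every run converging to $\pi_*$ eventually stays in $\mathcal N$, so a countable union over $i$ completes the proof. □

When Assumption 4 fails, the regression (3) can extrapolate the value of a good neighboring action from more probable actions and ignore its actual reward.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and Assumption 4 fails. For any transition probabilities, discount, and start distribution, there are nonempty open sets of rewards and of initial parameters on which GeNGA, with every sequence of positive step sizes, converges to a policy that is not a local maximum.*

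*Proof.* Let $V$ be a vertex where Assumption 4 fails. Put $U:=U_V$ and $Z:=\{\zeta:\zeta^\intercal u<0\text{ for all }u\in U\}$, a nonempty open cone. Call $b\in U$ *exposed* if it uniquely maximizes $\zeta^\intercal u$ over $U$ for some $\zeta\in Z$.

*Step 1: an exposed vector can be hidden.* We find an exposed $b$ and a vector $z\in Z$ such that
$$b\in\operatorname{span}U^+,\qquad U^+:=\{u\in U:z^\intercal u>z^\intercal b\}.\tag{7}$$
The shortest element of $U$ on any extreme ray of its cone is exposed. To see this, take a functional that vanishes on the ray and is negative on the rest of $U$, and add a small element of $Z$. So the exposed vectors generate the cone.

If they are linearly dependent, take a minimal dependent subset and a $z\in Z$ giving its members distinct values. The member with the smallest value satisfies (7).

Otherwise they form a basis $b_1,\dots,b_n$ in which all elements of $U$ have nonnegative coordinates. Some $u\in U$ must have a coordinate $\lambda_j\in(0,1)$. Set $z^\intercal b_j=-1$, and give $z$ small negative values on the other basis vectors. Then $u$ and those other basis vectors have values above $-1$, and their span contains $b_j$. So (7) holds with $b=b_j$.

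*Step 2: the rewards.* Scale $z$ so that $|z^\intercal u|<1/2$ on $U$. Define
$$r_0(s,a):=\begin{cases}3/4&\text{if }u(s,a)=b,\\1/2+z^\intercal u(s,a)&\text{otherwise.}\end{cases}$$
The vertex policy $\pi^V$ earns $1/2$ in every state, so its advantage is $r_0-1/2$. For $r$ near $r_0$, its advantage remains positive on all pairs with $u(s,a)=b$.

Let $\zeta$ expose $b$. As $t\to\infty$, we have $\pi_{t\zeta}\to\pi^V$. In the expression (1) for $J(t\zeta)-J(\pi^V)$, the terms on $V$ cancel and those with $u(s,a)=b$ dominate. So $\pi^V$ is not a local maximum.

*Step 3: a trapping region.* For $M>0$, let
$$\Theta_M:=\{\theta:\theta^\intercal u<-M\text{ for }u\in U,\ \ \theta^\intercal(u-b)>M\text{ for }u\in U^+\}.$$
This open set contains all large multiples of $z$. We claim that $w\to z$ uniformly on $\Theta_M$ as $M\to\infty$ and $r\to r_0$.

In this limit $\pi_\theta\to\pi^V$ uniformly. Hence $q_e=\delta_e^\intercal z+q_e'+o(1)$, where the fixed vector $q'$ is supported on edges having an end with $u(s,a)=b$. The first term contributes exactly $z$ to $w$, and the last contributes $o(1)$ by (4). Applying (4) to the indicator of an edge $e$ gives
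$$|\omega_eG^{-1}\delta_e|\le C\sum_{B\ni e}\nu_B=C\,\omega_e\delta_e^\intercal G^{-1}\delta_e.\tag{8}$$

On $\Theta_M$, each $\pi_\theta(a|s)$ is within constant factors of $\exp(\theta^\intercal u(s,a))$. Each $u\in U$ comes from an edge with one end in $V$, so $G\succeq c\exp(\theta^\intercal u)uu^\intercal$. Therefore $u^\intercal G^{-1}u\le C\exp(-\theta^\intercal u)$. By (7),
$$b^\intercal G^{-1}b\le C\exp(-\theta^\intercal b-M).$$
For an edge whose ends have vectors $b$ and $u\in U\cup\{0\}$, the right side of (8) is thus at most
$$C\exp(\theta^\intercal b+\theta^\intercal u)\big(\exp(-\theta^\intercal b-M)+\exp(-\theta^\intercal u)\big)\le C\exp(-M).$$
This proves the claim.

Choose a closed ball around $z$ whose points all satisfy the strict inequalities defining $Z$ and have positive inner product with each $u-b$, $u\in U^+$. For large $M$ and $r$ near $r_0$, $w$ maps $\Theta_M$ into this ball. Then no positive step leaves $\Theta_M$.

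If $\sum_i\alpha_i=\infty$, then $\theta_i^\intercal u\to-\infty$ for all $u\in U$, and the policies converge to $\pi^V$. Otherwise $\theta_i$ converges to a point where $w\ne0$, which is not even stationary. □

By Lemma 5 and Theorems 4 and 5, under Assumptions 1–3, **GeNGA converges to a local maximum for almost every reward and initial parameter if and only if the features are regular.** Let $N:=\sum_s(|\mathcal A_s|-1)$ be the tabular dimension. Regularity is exceptional below it.

**Theorem 6.** *If $2\le n<N$, then Lebesgue almost every feature map violates Assumption 4.*

*Proof.* Let $\mathcal E$ be the $N$-dimensional space of functions on state-action pairs that sum to zero at each state. For $f\in\mathcal E$, put $\phi(f):=\sum_{s,a}f(s,a)\phi(s,a)$. For almost every $\phi$, this map is onto $\mathbb R^n$ and sends every linearly independent pair of integer vectors to a linearly independent pair. Fix such a $\phi$. It is injective on integer vectors. Each vertex has one action per state, and each one-dimensional face has exactly one extra action.

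Suppose $\phi$ is regular. At a vertex $V$, write $b_j=\phi(f_j)$ with $f_j=\mathbf 1_{(s_j,a_j)}-\mathbf 1_{(s_j,V_{s_j})}$. Let $\mathcal E_V$ be the span of the $f_j$.

Let $V'$ be an adjacent vertex. By Lemma 6, we can number the two bases so that $f_1=-f_1'=\mathbf 1_{V'}-\mathbf 1_V$ and each $b_j'-b_j$ is a multiple of $b_1$. By the choice of $\phi$, each $f_j'-f_j$ is then a multiple of $f_1$. So $\mathcal E_{V'}=\mathcal E_V$. The graph of a polytope is connected, and hence $\mathbf 1_{V'}-\mathbf 1_V\in\mathcal E_V$ for every vertex $V'$.

If $\phi(s,a)$ is an extreme point of $\operatorname{conv}\phi(s,\cdot)$, some vertex uses $a$ at $s$. Thus either $a=V_s$ or $(s,a)$ is one of the $(s_j,a_j)$. Every $u_V(s,a)$ is therefore a convex combination of $0,b_1,\dots,b_n$. By regularity it equals one of them. But the $N$ pairs off $V$ have distinct nonzero vectors, so $N\le n$, a contradiction. □

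## 6. Natural Actor-Critic Methods

An incremental natural actor-critic estimates $w$ without forming $G$. Given a sample $(s_i,a_i)$ and a return estimate $Y_i$, let $\psi_i:=\psi_{\theta_i}(s_i,a_i)$ and update
$$z_{i+1}=z_i+\beta_i(Y_i-\psi_i^\intercal z_i)\psi_i,\qquad\theta_{i+1}=\theta_i+\alpha_iz_{i+1}.\tag{9}$$
Bhatnagar et al. (2009) analyze this recursion with a projected actor and temporal-difference errors along one trajectory. We use no projection and draw a fresh sample for each update. Any component of $z_i$ in the kernel of $G$ is constant and does not affect the policies, so the reduction of Section 2 still applies.

**Assumption 5.** The step sizes are $\alpha_i=\alpha_1i^{-c_1}$ and $\beta_i=\beta_1i^{-c_2}$, where $\alpha_1,\beta_1>0$, $c_2>1/2$, and $(2+c_2)/3<c_1\le1$. Given the past, $(s_i,a_i)$ has distribution $d_{\theta_i}\pi_{\theta_i}$. Given also $(s_i,a_i)=(s,a)$, the estimate $Y_i$ has uniformly bounded second moment. Its conditional mean is $Q_{\theta_i}(s,a)$, plus a baseline independent of $a$, plus a bias of magnitude at most $Ci^{-c_3}$, where $c_3>1-c_1$. •

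For example, Monte Carlo returns with $c_1=0.9$ and $c_2=0.6$ qualify.

The main difficulty is to bound the critic when $G$ provides no uniform contraction. The next lemma is inspired by Meshulam's (1996) theorem that successive projections onto finitely many affine subspaces stay bounded.

**Lemma 7.** *For every $K>0$, there is a smooth function $\Lambda(z)\ge|z|^2$ with bounded Hessian such that*
$$\big(\delta_e^\intercal\nabla\Lambda(z)\big)\big(\delta_e^\intercal z-q\big)\ge0\quad\text{for all edges }e,\ z\in\mathbb R^n,\ |q|\le K.$$

*Proof.* Let $W$ range over the finitely many subspaces spanned by subsets of the $\delta_e$, including $\{0\}$. Write $P_W$ for orthogonal projection. For constants $0=t_0<t_1<\dots<t_n$, put
$$\Lambda_0(z):=|z|^2+\max_W\big(t_{\dim W}-|P_Wz|^2\big).$$
Suppose $W$ attains the maximum and has dimension $j$. Comparison with $\{0\}$ gives $|P_Wz|^2\le t_j$. Wherever $\Lambda_0$ is differentiable, its gradient is $2P_{W^\perp}z$. So $\Lambda_0-|z|^2$ is nonnegative and globally Lipschitz.

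Let $\delta':=P_{W^\perp}\delta_e$, so that $\delta_e^\intercal\nabla\Lambda_0=2\delta'^\intercal z$. If $\delta'=0$, this vanishes. Otherwise, comparison with $W+\mathbb R\delta_e$ gives
$$|\delta'^\intercal z|\ge|\delta'|\sqrt{t_{j+1}-t_j},\qquad\text{while}\qquad|\delta_e^\intercal z-\delta'^\intercal z|\le|\delta_e|\sqrt{t_j}.$$
Choose the $t_j$ successively so that the first bound exceeds the second by more than $K+|\delta_e|$, for all such $W$ and $e$. Then $\Lambda_0$ satisfies the required inequality almost everywhere, with $K+|\delta_e|$ in place of $K$.

Let $\Lambda$ be the convolution of $\Lambda_0$ with a smooth symmetric probability density supported in the unit ball. The margin $|\delta_e|$ preserves the inequality. The Hessian is bounded because $\Lambda_0-|z|^2$ is Lipschitz. □

We also use the theorem of Robbins & Siegmund (1971). Write $\mathbb E_i$ for expectation given the past. If nonnegative adapted sequences satisfy $\mathbb E_iX_{i+1}\le(1+P_i)X_i+P_i'-S_i$, and $\sum_i(P_i+P_i')<\infty$ almost surely, then almost surely $X_i$ converges and $\sum_iS_i<\infty$.

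**Theorem 7.** *Under Assumptions 1, 2, and 5, for all features and rewards, the recursion (9) almost surely has a bounded critic, its policies converge to a stationary policy, and $g(\theta_i)\to0$.*

*Proof.* As in (3),
$$\mathbb E_i[z_{i+1}-z_i]=-\beta_i\sum_e\omega_e\delta_e(\delta_e^\intercal z_i-\hat q_e),$$
where $\hat q_e$ is a difference of conditional means of $Y_i$. These differences are bounded by some $K$. Lemma 7 and Taylor's theorem give
$$\mathbb E_i\Lambda(z_{i+1})\le(1+C\beta_i^2)\Lambda(z_i)+C\beta_i^2.$$
So $z_i$ is almost surely bounded. Also, $\sum_i|z_{i+1}-z_i|^2<\infty$ almost surely, because the conditional expectations of its terms are summable.

Put $\tilde z_i:=z_i-w(\theta_i)$ and $G_i:=G(\theta_i)$. The mean critic step is $-\beta_iG_i\tilde z_i$ plus a bias term. By Cauchy–Schwarz, the inner product of that term with $\tilde z_i$ is at most $C\beta_ii^{-c_3}\|\tilde z_i\|_{G_i}$. Since $w$ is bounded and Lipschitz,
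$$\mathbb E_i|\tilde z_{i+1}|^2\le|\tilde z_i|^2-\beta_i\|\tilde z_i\|_{G_i}^2+C(1+|z_i|^2)\big(\beta_i^2+\alpha_i+\beta_ii^{-2c_3}\big).\tag{10}$$
Assumption 5 allows us to choose $\rho$ with
$$1-c_1<\rho<\min\{c_1+c_2-1,\ 2c_1-c_2-1,\ c_1+2c_3-1\}.$$
Multiply (10) by the decreasing weights $i^{\rho-c_1+c_2}$. The last term becomes almost surely summable, so $\sum_ii^\rho\alpha_i\|\tilde z_i\|_{G_i}^2<\infty$.

The actor's error satisfies $\varepsilon_i^2\le2\|\tilde z_i\|_{G_i}^2+C|z_{i+1}-z_i|^2$, and $i^\rho\alpha_i$ is bounded. Hence $\sum_ii^\rho\alpha_i\varepsilon_i^2<\infty$, which gives $\tau_i=O(i^{-\rho})$. Choose $p<1$ with $c_1+p\rho>1$. Since $\alpha_i\to0$ and the critic is bounded, Lemma 4 applies on almost every sample path. □

## 7. Examples

### 7.1. Convergence by Theorem 4

Every feature map with $n=1$ is regular: take the shortest element of $U_V$ as the basis. Tabular policies are regular because $U_V$ is itself a basis. The same holds for state aggregation, where groups of states share their action logits. So does the family of independent binary choices $\phi(a)=a\in\{0,1\}^n$, whose coordinates at each vertex are zero or one.

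For one state and two actions with rewards 1 and 0, $J$ is the logistic function, $G=J'$, and $w=1$. Since $G\to0$ at infinity, Assumptions 7 and 9 of Thomas (2014) fail. His Riemann-Lipschitz assumption would require $|J'(\theta)-J'(0)|\le L_G|\theta|J'(\theta)$, which also fails for large $\theta$. Theorems 2–4 cover this example.

### 7.2. Premature Convergence by Theorem 5

Four actions suffice for failure. Let $\phi(a)=(a,a^2)$ for $a\in\{0,1,2,3\}$. At the vertex $a=0$, the only possible basis is $(1,1),(3,9)$. But
$$(2,4)=(1,1)+\tfrac13(3,9),$$
so Assumption 4 fails. In the trapping region, GeNGA extrapolates the value of action 3 from actions 0, 1, and 2. This is also the mechanism behind Theorem 1.

### 7.3. The Step Size Bound

For monotone improvement, the factor $1/\kappa$ in Assumption 3 is necessary up to a logarithm. Take one state, $\gamma=0$, features $0,\epsilon,1$, and rewards $\frac12,1,0$. Then $\kappa=1/\epsilon$ for small $\epsilon$.

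At $\theta=-3\log\kappa$, as $\epsilon\to0$, we have $J\to3/4$, and (3) gives $w=(1+o(1))\kappa/2$. One step of size $8\log\kappa/\kappa$ moves $\theta$ to $(1+o(1))\log\kappa$, where $J\to0$.

## 8. Conclusion and Future Work

For linear softmax policies in finite discounted MDPs with a fully supported start distribution, exact GeNGA converges under Assumption 3, whatever the features and rewards. Whether it generically reaches a local maximum depends only on the features, and Assumption 4 is the exact criterion. Convergence to a stationary policy also holds for the sampled natural actor-critic of Section 6.

The constant $\kappa$ can be very large, and the constants in Theorem 3 are not uniform over runs. Theorem 7 makes no claim of local optimality and does not cover sampling along a single trajectory. It remains open whether the results extend to infinite action sets or to average reward, and whether a different metric can restore local optimality for irregular features.
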